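# Classification with Strategic Data Sources That Can Fake Labels: A Near-Optimal Budget without Repeated Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic binary classification when labels are bought from workers who see the feature vectors. Such a worker can pay $c$ for a noisy label. He can also guess, query a model shared with other workers, or label a few tasks and extrapolate to the rest. Workers are ex ante identical and risk neutral, have a common prior, and know their own error rates. The learner knows only $c$ and a lower bound $\gamma$ on how informative a label is. Can it learn a good classifier with no ground truth and no task assigned twice? How much must it pay?

We give a mechanism that hires tiers of workers until a coin toss says stop, and pays a worker when a trained test mistakes his report for one from the next tier. Take a class of VC dimension $d$ and at most $m$ tasks per worker. The goal is excess risk $\varepsilon$ with probability $9/10$, averaged over the prior. (1) With no ground truth, the mechanism has an exact, possibly mixed, equilibrium that meets the goal, although it does not know the workers' shortcuts. (2) If true labels are consulted with an arbitrarily small probability, every equilibrium meets the goal, with the same bonus. (3) The expected budget is $O(W\log 2m)$, where $W=\frac{cd}{(\gamma\varepsilon)^2}\max\{1,\frac1{\gamma\varepsilon\sqrt m}\}$. (4) For $\varepsilon\le1/8$, a budget of $\Omega(W)$ is necessary in the worst case for every mechanism that has nonnegative payments, learns from the workers' messages, and neither repeats nor verifies their tasks. With one task per worker, the price for such mechanisms is therefore $\Theta(cd/(\gamma\varepsilon)^3)$.

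## 1 Introduction and formulation

A learner wants a classifier $f:\mathcal X\to\{-1,+1\}$ that competes with a class $\mathcal F$ of VC dimension $d\ge1$. The space $\mathcal X$ is finite, and none of our classification bounds depends on its size. A hidden state $\omega$ is drawn from a prior that the workers share and the learner does not know. The state fixes an arbitrary distribution $\mathcal D_\omega$ of examples $(\mathbf x,y)$. Write $R_\omega(f)=\Pr_{\mathcal D_\omega}(f(\mathbf x)\ne y)$ and $R^*_\omega=\min_{f\in\mathcal F}R_\omega(f)$. The state may also contain other things the workers have in common, such as a pre-trained model or a random seed agreed in advance.

Each hired worker receives a batch of at most $m$ fresh examples from $\mathcal D_\omega$ and sees their features. At cost $c>0$ he can *examine* a task and obtain a signal $\tilde y$. This is the label, flipped independently with probability $p_+(\mathbf x)$ if $y=+1$ and $p_-(\mathbf x)$ if $y=-1$. Workers know these two functions. The learner knows $c$ and a number $\gamma>0$ such that $1-p_+(\mathbf x)-p_-(\mathbf x)\ge\gamma$ for all $\mathbf x$. A worker's *report* $r$ is his batch with a label attached to each task.

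We do not list what else a worker can do. An *action* $a$ is a complete plan for getting from a batch to a report. It has an expected cost $\operatorname{cost}(a)\ge0$ and yields a report with law $Q^a_\omega$. We assume the following.

- All workers have the same action set $A$, which includes examining every task and post-processing the signals.
- Given $\omega$ and the actions, different workers' reports are independent.
- $A$ is a compact metric space on which $\operatorname{cost}(a)$ and $Q^a_\omega$ are continuous. Any finite set qualifies.

The prior, the distributions, the error rates and the actions together form an *environment*. Payments are nonnegative, and workers maximize expected payment minus cost. *Equilibrium* means exact Bayesian Nash equilibrium, with mixed strategies allowed. The *budget* is the expected sum, over hired workers, of the largest payment each could receive. It bounds the expected total payment.

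If workers are honest and the error rates are known, the bias correction of Natarajan *et al.* [2013] reaches excess risk $\varepsilon$ from $O(d/(\gamma\varepsilon)^2)$ labels. Liu and Chen [2016, 2017] asked how to learn when workers are strategic. Their mechanism estimates the error rates from some repeated tasks and rewards agreement with a classifier trained on the other reports. In their model, a worker's report depends on his signal and not on the features. Once it can depend on the features, a worker who can predict the reference classifier collects the reward without examining anything. Three questions follow. Can any mechanism survive shortcuts that it does not know about? Can it do without repeated tasks and estimated error rates? What do the incentives cost?

Earlier work covers parts of this problem. Cai *et al.* [2015] obtain optimal payments for regression when the effect of effort is known. Gao *et al.* [2016] show that cheap shared signals undermine peer prediction. The remedies of Zhang *et al.* [2025] and Yu and Zhang [2026] require the learner to sample those signals itself. The hierarchies of de Alfaro *et al.* [2016] and Goel and Faltings [2019] pass trust along shared tasks, starting from ground truth that is always present. Wei *et al.* [2021] score samples with a learned discriminator and obtain approximate truthfulness. Clinton *et al.* [2025] use a two-sample statistic against fabrication, with an exact equilibrium for a known prior and an approximate one otherwise.

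We give up truthfulness of individual reports and ask only that their *distribution* be nearly right, which is enough for learning. To our knowledge, this gives the first prior-free learning guarantee in exact equilibrium against unknown shortcuts without ground truth. It also determines the optimal budget without repeated tasks, up to a factor $O(\log 2m)$.

Several ingredients have precedents. Discriminator scores come from Goodfellow *et al.* [2014], contagion from a rare event from Rubinstein [1989], and secret instructions to monitors from Rahman [2012]. Strulovici [2020] studies unbounded chains of monitors. Saig *et al.* [2023] relate contract budgets to hypothesis testing. The factor $\sqrt m$ is the one found in learning from untrusted batches (Qiao and Valiant [2018]; Jain and Orlitsky [2020]).

## 2 Mechanism and results

A *test* is a $\{0,1\}$-valued function of a report. For a signed measure $\mu$ on reports, write $\mu(g)=\sum_r\mu(r)g(r)$.

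**Mechanism 1 (`Tier_Peer`)**

The parameters are a class $\mathcal G$ of tests closed under $g\mapsto1-g$, a size $n$, a bonus $B$, and a depth $L\in\{1,2,\dots,\infty\}$.

1. Hire tier $0$. Tier $k<L$ consists of $n_k=n(k+1)^3$ new workers, who are told $k$ and see no other reports. Let $\hat Q_k$ be the empirical distribution of their reports.
2. After tier $k$ reports, toss a fair coin. On tails, pay tier $k$ nothing and stop hiring. On heads, obtain tier $k+1$. If $L$ is finite, tier $L$ is the last and consists of $n_L=n$ *verified reports*, defined below.
3. If tier $k+1$ was obtained, give the workers of tier $k$ independent fair signs $s_i$. For each sign $s$, train a test, breaking ties by a fixed rule:
$$g^s\in\operatorname*{argmax}_{g\in\mathcal G}\big[\hat Q_{k+1}(g)-\hat Q^s_k(g)\big],\qquad \hat Q^s_k(g):=\frac2{n_k}\sum_{i:\,s_i=s}g(r_i).$$
Pay worker $i$ the amount $B\cdot g^{-s_i}(r_i)$.
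4. Compute the classifier $\hat f$ from $\hat Q_0$, as described below.

For classification, use batches of size $m_0=\min\{m,\lfloor(\gamma\varepsilon)^{-2}\rfloor\}$. Let $M_f(r)$ count the labels in $r$ that disagree with $f$. Let $\mathcal G$ consist of the tests $1(M_f\ge t)$, for $f\in\mathcal F$ and $1\le t\le m_0$, and their complements. A verified report consists of $m_0$ fresh examples whose true labels the learner flips independently with probability $\frac12-\frac\gamma4$.

For step 4, put $T_t(q)=\Pr(\operatorname{Bin}(m_0,q)\ge t)$ and choose
$$\hat q_f\in\operatorname*{argmin}_{q\in[0,1]}\max_t\big|\hat Q_0(M_f\ge t)-T_t(q)\big|,\qquad \hat f\in\operatorname*{argmin}_{f\in\mathcal F}\hat q_f .$$

When $m=1$, step 4 is ordinary empirical risk minimization. Step 3 then rewards agreement with a reference classifier from $\mathcal F\cup-\mathcal F$, as Liu and Chen do. The difference is the training set: it contains the next tier's labels together with the peers' labels *reversed*.

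Call an equilibrium *accurate* if $\Pr(R_\omega(\hat f)-R^*_\omega\le\varepsilon)\ge1-\beta$, where the probability includes the draw of $\omega$. Define
$$W:=\frac{cd}{(\gamma\varepsilon)^2}\max\Big\{1,\frac1{\gamma\varepsilon\sqrt m}\Big\}.$$

**Theorem 2.1.** *Let $\varepsilon,\beta\in(0,1)$. Take $B=192c\sqrt{m_0}/(\beta\gamma\varepsilon)$ and a suitable $n=O\big(d\log(2m_0)/(\beta^2\gamma^2\varepsilon^2m_0)\big)$. In every environment:*

1. *For $L=\infty$, `Tier_Peer` uses no true label and has an accurate equilibrium.*
2. *For finite $L$, equilibria exist and all of them are accurate. True labels are used with probability $2^{-L}$. In that event $nm_0$ of them are used, and only to set payments.*
3. *For every $L$, the budget is $O(\beta^{-3}W\log 2m_0)$, with a universal constant.*

*Intuitive reasoning:* a worker can always copy the strategy of the next tier. If the two tiers report differently, the trained test finds the difference, and copying earns more. A difference can therefore survive only if it saves cost. These savings telescope along the tiers, and their total is at most the cost of one honest batch. The tiers grow fast enough for the sampling errors to be summable, and slowly enough for the expected crowd to be $O(n)$. So tier $0$ stays close to tier $L$ however large $L$ is, and the ground truth can be removed in the limit.

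With $L=\infty$ there can also be equilibria in which nobody works, as is usual without verification. Part 2 removes the inaccurate equilibria at no increase in the bonus. The next result shows that the budget is nearly optimal, even for a learner with much more knowledge.

**Theorem 2.2.** *Let $\varepsilon\le1/8$ and $\gamma\le1$. For every class of VC dimension $d$ there is an environment with constant error rates in which the following holds.*

*A mechanism may know the environment, hire adaptively, choose the features, send private instructions, accept an arbitrary message from each worker, and let its nonnegative payments depend on $\omega$. Suppose each worker gets at most $m$ fresh tasks, which nobody else examines or verifies. Suppose also that $\omega$ affects hiring, instructions and $\hat f$ only through the messages.*

*If some equilibrium is accurate with $\beta=1/10$, then the budget is at least $W/4096$. For $m=1$ the same bound holds for the expected total payment.*

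With one task per worker, incentives thus multiply the cost of learning by $\Theta(1/(\gamma\varepsilon))$. Larger batches give a worker more room to extrapolate, but they still lower the price. At $m\ge(\gamma\varepsilon)^{-2}$ the overhead is at most logarithmic.

Theorem 2.1 rests on a statement that is not specific to classification. Let reports lie in any finite set, and let $\mathcal G$ have VC dimension at most $v$, where $v\ge1$. Put $\|\mu\|=\max_{g\in\mathcal G}|\mu(g)|$ and $\rho(N)=\kappa\sqrt{v/N}$, where $\kappa$ is the universal constant in (1) below. Fix a *target* action $h$, possibly mixed, of cost at most $C$. Write $P_\omega$ for its report law, and let verified reports be independent draws from $P_\omega$.

**Theorem 2.3.** *For finite $L$, `Tier_Peer` has an equilibrium, and every equilibrium satisfies*
$$\mathbb E\|\hat Q_0-P_\omega\|\le\frac{2C}B+16\rho(n).$$
*For $L=\infty$, some equilibrium satisfies the same bound. The expected number of workers is at most $52n$.*

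The term $C/B$ acts as a contamination rate. Let $\{P_\theta\}$ be a family of laws on a finite set, with a metric on the parameters, and define
$$w(t)=\sup\{\operatorname{dist}(\theta,\theta'):\operatorname{TV}(P_\theta,P_{\theta'})\le t\}.$$
This modulus governs estimation under adversarial contamination (Donoho and Liu [1988]).

**Corollary 2.4.** *Suppose the state determines $\theta$, and a sample from $P_\theta$ costs a worker $C>0$.*

1. *For large $n$, the equilibria of Theorem 2.3 allow estimation of $\theta$ to within $w(60C/B)$ with probability $9/10$, in every environment.*
2. *Let $t<C/B$ and $e<w(t)/2$. In some environment, no mechanism that pays in $[0,B]$ and estimates from the workers' messages has an equilibrium with error at most $e$ with probability above $1/2$.*

The crowd in `Tier_Peer` is random, and for $L=\infty$ it is unbounded. A learner who knows the environment can use a fixed crowd with private instructions instead. A fixed crowd with no instructions and a pure equilibrium, the usual form of a peer prediction guarantee, can fail at any price.

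**Theorem 2.5.** *Consider mechanisms with no verification and no repeated tasks, in which the workers act simultaneously.*

1. *In the setting of Theorem 2.3, for each environment there is such a mechanism with exactly $3n$ workers and payments in $[0,B]$. It has an equilibrium in which the empirical distribution $\hat Q$ of $n$ designated reports satisfies $\mathbb E\|\hat Q-P_\omega\|\le6C/B+5\rho(n)$.*
2. *For every $K$ there is a classification environment with $d=m=\gamma=1$ and the following property. Take any such mechanism with bounded payments and at most $K$ possible (worker, instruction) pairs. In every pure equilibrium, the excess risk exceeds $1/10$ with probability at least $2/5$.*

We do not know whether the factor $\log 2m_0$ in Theorem 2.1 is needed. For $m>1$ we make no claim about computational efficiency.

## 3 Proofs

We use two standard bounds (see Vershynin [2018], Chapters 6 and 8). There is a universal $\kappa$ such that, for any fixed reports $r_1,\dots,r_N$ and independent fair signs $s_i$,
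$$\mathbb E\max_{g\in\mathcal G}\Big|\frac1N\sum_is_ig(r_i)\Big|\le\rho(N).\tag{1}$$
If $N$ reports are independent, with empirical distribution $\hat Q$ and average law $\bar Q$, then symmetrization gives
$$\mathbb E\|\hat Q-\bar Q\|\le2\rho(N).\tag{2}$$
The reports in (2) need not be identically distributed. We always apply it conditionally on $\omega$.

### 3.1 Proof of Theorem 2.3

Tier $k$ is reached with probability $2^{-k}$, so the expected number of workers is at most $n\sum_{k\ge0}(k+1)^32^{-k}=52n$. The coins are independent of the state and the reports. We may therefore regard the reports of all tiers as drawn in advance.

**Finite depth.** There are finitely many players, each with a compact action set. Payoffs are continuous by dominated convergence. Every such game has a mixed equilibrium (Glicksberg [1952]).

Fix any equilibrium, symmetric or not. For $k<L$, let $\bar\sigma_k$ be the average of the mixed actions in tier $k$, and put $\bar\sigma_L=h$. Let $\bar c_k$ be the cost of $\bar\sigma_k$, and let $\bar Q_k$ be its report law, which depends on $\omega$. Write $\rho_k=\rho(n_k)$. We claim that for $k<L$,
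$$\mathbb E\|\bar Q_{k+1}-\bar Q_k\|\le\frac2B(\bar c_{k+1}-\bar c_k)+3\rho_k+2\rho_{k+1}.\tag{3}$$

Worker $i$ of tier $k$ is scored with probability $1/2$, by a test $g^{-s_i}$ that does not depend on his report. If he deviates to $\bar\sigma_{k+1}$, then given $\omega$ his report has law $\bar Q_{k+1}$ and is independent of that test. Writing $c_i$ for his equilibrium cost, we get
$$\frac B2\,\mathbb E\,g^{-s_i}(r_i)-c_i\ \ge\ \frac B2\,\mathbb E\,\bar Q_{k+1}(g^{-s_i})-\bar c_{k+1}.$$
Averaging over the tier gives
$$\mathbb E\,\frac1{n_k}\sum_i\big[\bar Q_{k+1}(g^{-s_i})-g^{-s_i}(r_i)\big]\le\frac2B(\bar c_{k+1}-\bar c_k).\tag{4}$$
The quantity inside the expectation equals
$$\frac12\sum_{s=\pm}\big[\bar Q_{k+1}(g^{-s})-\hat Q_k^{s}(g^{-s})\big]+\frac{\sum_is_i}{2n_k}\big[\bar Q_{k+1}(g^-)-\bar Q_{k+1}(g^+)\big].$$
Applying (1) to a test and its complement gives $\mathbb E|\sum_is_i|/n_k\le2\rho_k$. So the last term has expectation at least $-\rho_k$.

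By the definition of $g^{-s}$, each bracket in the first sum is at least
$$\max_{g}\big[\hat Q_{k+1}(g)-\hat Q^{-s}_k(g)\big]-\|\hat Q_{k+1}-\bar Q_{k+1}\|-\|\hat Q^+_k-\hat Q^-_k\|.$$
Given $\omega$, the means of $\hat Q_{k+1}$ and $\hat Q_k^{-s}$ are $\bar Q_{k+1}$ and $\bar Q_k$. By Jensen's inequality and closure under complements, the maximum has expectation at least $\mathbb E\|\bar Q_{k+1}-\bar Q_k\|$. The two norms have expectations at most $2\rho_{k+1}$ by (2) and $2\rho_k$ by (1). Substituting in (4) proves (3).

Now sum (3) over $k<L$, and add $\mathbb E\|\hat Q_0-\bar Q_0\|\le2\rho_0$. We have $\bar Q_L=P_\omega$, $\bar c_L\le C$, $\bar c_0\ge0$ and $\rho_L=\rho(n)$. Hence
$$\mathbb E\|\hat Q_0-P_\omega\|\le\frac{2C}B+\Big(5\sum_{k\ge0}(k+1)^{-3/2}+2\Big)\rho(n)\le\frac{2C}B+16\rho(n).$$

**Infinite depth.** For each finite $L$ choose an equilibrium $\sigma^L$. The mixed actions form a compact metrizable space in the weak topology, and there are countably many potential workers. A diagonal argument gives a subsequence along which every worker's strategy converges. Call the limit profile $\sigma$.

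The payoff of a worker in tier $k$ is a continuous function of the finitely many strategies in tiers $k$ and $k+1$. It is the same function for all $L\ge k+2$, including $L=\infty$. Each of his best-response inequalities therefore passes to the limit, and $\sigma$ is an equilibrium for $L=\infty$. The error $\mathbb E\|\hat Q_0-P_\omega\|$ is continuous in the strategies of tier $0$, so its bound passes to the limit too. ∎

### 3.2 Proof of Theorem 2.1

**The target action.** Let $h$ examine every task and compute
$$\check y=\frac{\tilde y-p_-(\mathbf x)+p_+(\mathbf x)}{1-p_+(\mathbf x)-p_-(\mathbf x)}.$$
This is the correction of Natarajan *et al.* [2013], carried out by the worker. It satisfies $\mathbb E[\check y\mid\mathbf x,y]=y$ and $|\check y|\le2/\gamma$. The action then reports an independent random label $z\in\{-1,+1\}$ with mean $\gamma\check y/2$.

Thus $\mathbb E[z\mid\mathbf x,y]=\gamma y/2$. So $h$ costs $C=cm_0$, and its report has exactly the law $P_\omega$ of a verified report. Under this law,
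$$M_f\sim\operatorname{Bin}(m_0,q_f),\qquad q_f=\frac12-\frac\gamma4+\frac\gamma2R_\omega(f).\tag{5}$$

**The tests.** Suppose $\mathcal G$ shatters $N\ge d$ reports. They contain at most $Nm_0$ feature vectors, so Sauer's lemma gives $2^N\le2m_0(eNm_0/d)^d$. Hence we can take $v=O(d\log2m_0)$.

**Lemma 3.1.** *For all $q,q'\in[0,1]$, $\ \max_t|T_t(q)-T_t(q')|\ge\frac16\min\{1,\sqrt{m_0}\,|q-q'|\}$.*

*Proof.* Each $T_t$ is increasing, so we may assume $q<q'\le q+1/\sqrt{m_0}$. For $u\in[q,q']$ let $X_u\sim\operatorname{Bin}(m_0-1,u)$. Then $T_t'(u)=m_0\Pr(X_u=t-1)$.

Let $I$ be the set of integers in $\{0,\dots,m_0-1\}$ that lie between $(m_0-1)q-\sqrt{m_0}$ and $(m_0-1)q+2\sqrt{m_0}$. Then $|I|\le4\sqrt{m_0}$. Chebyshev's inequality gives $\Pr(X_u\in I)\ge3/4$ for every $u\in[q,q']$. Integrating over $u$,
$$\sum_{t:\,t-1\in I}\big[T_t(q')-T_t(q)\big]\ge\tfrac34m_0(q'-q).$$
Some term is therefore at least $\frac3{16}\sqrt{m_0}(q'-q)$. ∎

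**Accuracy.** Put $\delta=\gamma\varepsilon\sqrt{m_0}\le1$ and $\Delta=\|\hat Q_0-P_\omega\|$. Our bonus gives $2C/B=\beta\delta/96$. Choose $n=O(v/(\beta\delta)^2)$ so that $16\rho(n)\le\beta\delta/96$. In the equilibria of Theorem 2.3, Markov's inequality gives $\Delta\le\delta/48$ with probability at least $1-\beta$.

On this event, (5) and the choice of $\hat q_f$ give, for every $f\in\mathcal F$,
$$\max_t|T_t(\hat q_f)-T_t(q_f)|\le2\Delta\le\delta/24<1/6.$$
Lemma 3.1 yields $|\hat q_f-q_f|\le\gamma\varepsilon/4$. Hence $q_{\hat f}-\min_fq_f\le\gamma\varepsilon/2$, and (5) gives $R_\omega(\hat f)-R^*_\omega\le\varepsilon$.

**Budget.** The budget is at most
$$52nB=O\Big(\frac{cd\log2m_0}{\beta^3(\gamma\varepsilon)^3\sqrt{m_0}}\Big).$$
Since $m_0\ge\frac12\min\{m,(\gamma\varepsilon)^{-2}\}$, this is $O(\beta^{-3}W\log2m_0)$. ∎

### 3.3 Proof of Theorem 2.2

Let the features be uniform on a shattered set $\mathbf x_1,\dots,\mathbf x_d$. Draw $\omega$ uniformly from $\{-1,+1\}^d$, and set $\mathbb E[y\mid\mathbf x_j,\omega]=8\varepsilon\omega_j$. Take $p_+=p_-=(1-\gamma)/2$. A worker may examine his tasks adaptively and has no other source of information.

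A signal at $\mathbf x_j$ has mean $\eta\omega_j$, where $\eta=8\gamma\varepsilon$. Its Kullback–Leibler divergence from a fair sign is at most $\eta^2$. Let $N$ be the total number of tasks examined in the given equilibrium.

**Many tasks must be examined.** The excess risk of $\hat f$ is $8\varepsilon$ times the fraction of $j$ with $\hat f(\mathbf x_j)\ne\omega_j$. Accuracy bounds the mean of this fraction by $1/8+1/10<1/4$. Let $H$ be the binary entropy in nats. Fano's inequality on each coordinate and concavity of $H$ give
$$I(\omega;\hat f)\ge d\,(\ln2-H(1/4))\ge d/8.$$

List the signals in the order they are bought, and condition on the random seeds of the learner and the workers. The earlier signals determine whether a $t$-th signal is bought and at which feature vector. So the $t$-th term in the chain rule for mutual information is at most $\eta^2\Pr(N\ge t)$. Summing over $t$ gives $I(\omega;\hat f)\le\eta^2\,\mathbb EN$, and therefore
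$$\mathbb EN\ge d/(8\eta^2).\tag{6}$$

**Each examined task is expensive.** Fix a worker and everything he is told. Let $\ell$ be the expected number of tasks he examines, and let $B_i$ be his largest possible payment. He can run his strategy on fair signs in place of the signals, which saves $c\ell$.

Given $\omega$ and the earlier history, Pinsker's inequality shows that this changes the law of his message by at most $\min\{1,\eta\sqrt m\}$ in total variation. Nobody else observes his labels. So, given $\omega$ and that history, his expected payment is the same $[0,B_i]$-valued function of his message under both strategies. Equilibrium therefore requires
$$c\ell\le B_i\min\{1,\eta\sqrt m\}.$$
Summing over workers and using (6), the budget is at least
$$\frac{cd}{8\eta^2}\max\Big\{1,\frac1{\eta\sqrt m}\Big\}\ge\frac W{4096}.$$

For $m=1$, each value of the real signal is at most $1+\eta$ times as likely as under a fair sign. If the worker's expected payment is $w_i$, the deviation earns at least $w_i/(1+\eta)$. Hence $c\ell\le\eta w_i$, and the expected total payment is at least $cd/(8\eta^3)=W/4096$. ∎

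### 3.4 Proof of Corollary 2.4

For part 1, let $\mathcal G$ contain all tests, so that $\|\cdot\|$ measures total variation distance. For large $n$, Theorem 2.3 gives $\mathbb E\|\hat Q_0-P_\theta\|\le3C/B$. With probability at least $9/10$ the distance is at most $30C/B$. On that event, any parameter whose law is within $30C/B$ of $\hat Q_0$ has error at most $w(60C/B)$, and such a parameter exists.

For part 2, take a uniform prior on two parameters $\theta,\theta'$ with $\operatorname{TV}(P_\theta,P_{\theta'})\le t$ and $\operatorname{dist}(\theta,\theta')>2e$. A worker may buy one sample or none. Replacing a bought sample by a simulated draw from $P_\theta$ saves $C$ and loses at most $Bt<C$. So nobody buys a sample, and the estimate is independent of the state. It is within $e$ of the truth with probability at most $1/2$. ∎

### 3.5 Proof of Theorem 2.5

**Part 1.** Put $b=B/6$ and $\rho=\rho(n)$. We construct mixed actions $\sigma_0,\sigma_1,\dots$, each of which can be enforced using itself and its predecessors. Let $\sigma_0$ be a cheapest action.

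Suppose $\sigma_0,\dots,\sigma_{j-1}$ are chosen. For a tuple $\tau\in\{0,\dots,j-1\}^n$, let $\hat Q^\tau$ be the empirical distribution of $n$ reports produced by $\sigma_{\tau_1},\dots,\sigma_{\tau_n}$. Let $\hat Q^\sigma$ be that of $n$ further reports, each produced by $\sigma$. Define $J(\sigma,\tau)=\mathbb E\|\hat Q^\sigma-\hat Q^\tau\|$ and choose
$$\sigma_j\in\operatorname*{argmax}_\sigma\Big[b\min_\tau J(\sigma,\tau)-\operatorname{cost}(\sigma)\Big].\tag{7}$$
Stop at the first $j=j^*$ for which $\min_\tau J(\sigma_j,\tau)\le5\rho$.

*The construction stops.* Otherwise some subsequence of the $\sigma_j$ converges. By (2), two groups that both play its limit have expected distance at most $4\rho$. By continuity, $J(\sigma_j,(l,\dots,l))\le5\rho$ for late members $l<j$ of the subsequence. This contradicts the assumption that the construction continues.

*The target is approximated.* Compare $\sigma_{j^*}$ with $h$ in (7). This gives a tuple $\tau^*\in\{0,\dots,j^*-1\}^n$ with $J(h,\tau^*)\le C/b+5\rho$. By Jensen's inequality,
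$$\mathbb E\|\hat Q^{\tau^*}-P_\omega\|\le6C/B+5\rho.$$

*Each action can be enforced.* Fix $1\le j<j^*$. Let $U(\sigma,\tau)$ be $n$ times the expected distance between the two groups when one member of the first plays $\sigma$ and its other members play $\sigma_j$. The derivative of $J((1-t)\sigma_j+t\sigma,\tau)$ at $t=0$ is $U(\sigma,\tau)-U(\sigma_j,\tau)$.

Let $\mathcal T$ be the finite set of tuples minimizing $J(\sigma_j,\cdot)$. By (7), no $\sigma$ makes all of the numbers
$$b\,[U(\sigma,\tau)-U(\sigma_j,\tau)]-[\operatorname{cost}(\sigma)-\operatorname{cost}(\sigma_j)],\qquad\tau\in\mathcal T,$$
positive. These vectors are affine in $\sigma$, so they form a convex set that misses the open positive orthant. A separating hyperplane gives a distribution $\nu_j$ on $\mathcal T$ such that
$$\sigma_j\ \text{ maximizes }\ b\,\mathbb E_{\tau\sim\nu_j}U(\sigma,\tau)-\operatorname{cost}(\sigma).\tag{8}$$
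Let $\nu_0$ be the point mass at $(0,\dots,0)$.

*The mechanism.* Let $\Lambda(j,l)$ be the expected fraction of entries equal to $l$ in $\tau\sim\nu_j$. Let $\lambda$ be the vector of index frequencies in $\tau^*$. The distribution $\pi=\sum_{k\ge0}2^{-k-1}\lambda\Lambda^k$ satisfies $2\pi=\lambda+\pi\Lambda$.

Draw $j\sim\pi$ and $\tau\sim\nu_j$. Form three groups of $n$ positions: a learning group with indices $\tau^*$, a scored group with all indices $j$, and a reference group with indices $\tau$. Assign workers to positions uniformly at random, and tell each worker only his index. A worker told $l$ is in the scored group with probability
$$\frac{\pi_l}{\lambda_l+\pi_l+(\pi\Lambda)_l}=\frac13.$$

Let $\mu$ be the scored group's empirical distribution minus the reference group's. Let $\mu_{-i}$ be $\mu$ with the mass $1/n$ of report $r_i$ removed. If $j\ge1$, pay each scored worker $i$
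$$\frac B2\big(1+n\|\mu\|-n\|\mu_{-i}\|\big),$$
which lies in $[0,B]$ by the triangle inequality. All other payments are zero.

The term $\|\mu_{-i}\|$ does not depend on $r_i$. So when the others follow their indices, a worker told $l\ge1$ faces the objective (8) for $l$, up to an additive constant. A worker told $0$ is never paid and is content with $\sigma_0$. Following the indices is therefore an equilibrium, and the learning group satisfies the bound.

**Part 2.** Let $\mathcal X$ be a single point, and let $\mathcal F$ contain both constant classifiers. Draw $\omega\sim N(0,I_M)$. Each task has its own hidden $\xi\sim N(0,1)$ and label $y=\operatorname{sgn}(\langle u_0,\omega\rangle+\xi)$, where $u_0=(1,\dots,1)/\sqrt M$.

A worker may observe nothing. Alternatively he may choose one unit vector $u$ and observe $\operatorname{sgn}(\langle u,\omega\rangle+\xi)$ at cost $u^\top Su$. Here $S$ is diagonal, with distinct positive entries that average to $c$. Choosing $u_0$ thus examines the task at cost $c$.

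Fix a pure equilibrium, and let $V$ be the span of the at most $K$ vectors used in it. Take one of them, $u$, and a unit vector $u'\perp V$. Consider the deviation to $u\cos t+u'\sin t$, with the reporting rule unchanged.

Condition on the projection of $\omega$ onto $V$. The deviator's signal is then independent of the other signals. With $\Phi$ the standard normal distribution function, it equals $+1$ with probability
$$\Phi\Big(\frac{\langle u,\omega\rangle\cos t}{\sqrt{1+\sin^2t}}\Big)=\Phi(\langle u,\omega\rangle)+O\big(t^2|\langle u,\omega\rangle|\big).$$
Payments are bounded, so his expected payment changes by $O(t^2)$. His cost changes by $2t\langle u',Su\rangle+O(t^2)$, and $t$ can have either sign. Hence $\langle u',Su\rangle=0$.

It follows that $SV\subseteq V$. The eigenvalues of $S$ are distinct, so $V$ is spanned by at most $K$ coordinate vectors. The output $\hat f\in\{-1,+1\}$ is independent of the remaining coordinates, and these carry at least a fraction $1-K/M$ of the variance of $\langle u_0,\omega\rangle$. As $M\to\infty$, the law of $\hat f\cdot\langle u_0,\omega\rangle$ therefore tends to $N(0,1)$, uniformly over mechanisms and pure equilibria.

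The excess risk is $\max\{0,\,1-2\Phi(\hat f\cdot\langle u_0,\omega\rangle)\}$. The probability that it exceeds $1/10$ tends to $0.45$, so it is at least $2/5$ for large $M$. ∎

## References

Yang Cai, Constantinos Daskalakis, and Christos Papadimitriou. Optimum statistical estimation with strategic data sources. In *COLT*, 2015.

Alex Clinton, Thomas Zeng, Yiding Chen, Xiaojin Zhu, and Kirthevasan Kandasamy. A Cramér–von Mises approach to incentivizing truthful data sharing. In *NeurIPS*, 2025.

Luca de Alfaro, Marco Faella, Vassilis Polychronopoulos, and Michael Shavlovsky. Incentives for truthful evaluations. *arXiv:1608.07886*, 2016.

David Donoho and Richard Liu. The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 16(2), 1988.

Xi Alice Gao, James Wright, and Kevin Leyton-Brown. Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. *arXiv:1606.07042*, 2016.

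Irving Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*, 3(1), 1952.

Naman Goel and Boi Faltings. Deep Bayesian trust: A dominant and fair incentive mechanism for crowd. In *AAAI*, 2019.

Ian Goodfellow *et al.* Generative adversarial nets. In *NIPS*, 2014.

Ayush Jain and Alon Orlitsky. A general method for robust learning from batches. In *NeurIPS*, 2020.

Yang Liu and Yiling Chen. Classification with strategic data sources. Manuscript, 2016.

Yang Liu and Yiling Chen. Machine-learning aided peer prediction. In *ACM EC*, 2017.

Nagarajan Natarajan, Inderjit Dhillon, Pradeep Ravikumar, and Ambuj Tewari. Learning with noisy labels. In *NIPS*, 2013.

Mingda Qiao and Gregory Valiant. Learning discrete distributions from untrusted batches. In *ITCS*, 2018.

David Rahman. But who will monitor the monitor? *American Economic Review*, 102(6), 2012.

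Ariel Rubinstein. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review*, 79(3), 1989.

Eden Saig, Inbal Talgam-Cohen, and Nir Rosenfeld. Delegated classification. In *NeurIPS*, 2023.

Bruno Strulovici. Can society function without ethical agents? An informational perspective. *arXiv:2003.05441*, 2020.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Jiaheng Wei, Zuyue Fu, Yang Liu, Xingyu Li, Zhuoran Yang, and Zhaoran Wang. Sample elicitation. In *AISTATS*, 2021.

Fang-Yi Yu and Yuang Zhang. Speakeasy: Auditing cheap signals in peer prediction. *arXiv:2612.31719*, 2026.

Yichi Zhang, Jinlong Pang, Zhaowei Zhu, and Yang Liu. Evaluating LLM-contaminated crowdsourcing data without ground truth. In *NeurIPS*, 2025.
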